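\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\begin{document}

\begin{center}
{\large Non-negative sums of product kernels lose an iterated logarithm\\ to a normal-gamma kernel near the boundary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A density on $\Re\times[0,\infty)$ with bounded derivatives up to order two is estimated by averaging a non-negative, non-random kernel. We determine how well this can be done when the kernel is a sum of $r$ product kernels. On a boundary strip of fixed length and width $n^{-1/6}$, the least maximal mean integrated squared error has exact order $n^{-5/6}L_r^{4/5}$, where $L_r$ is the $r$-fold logarithm of $n$, truncated below at one. The order becomes $n^{-5/6}L_r$ if the estimator must also keep the rate $n^{-2/3}$ on a fixed rectangle containing the strip. A normal-gamma kernel with new parameters attains $n^{-5/6}$, the minimax rate among all estimators, and $\log^*n+O(1)$ products are necessary and sufficient to match it. Under $L^p$ loss on the strip with $p>2$, every fixed $r$ loses a power of $n$, which we find exactly. For such $p\ne5/2$, the number of products needed is $\log\log n/|\log(2p-4)|+O(1)$.
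\end{abstract}

\noindent keywords: Boundary region, Sums of product kernels, $NG$ kernel, Minimax lower bound, Iterated logarithm.

\section{Introduction}
Let $\bX_1,\ldots,\bX_n$ be a random sample from a density $f$ on the half-plane $\HH=\Re\times[0,\infty)$, and let
\begin{equation}\label{est}
\hat f_K(\bx)=\frac1n\sum_{i=1}^nK(\bx,\bX_i),\qquad K\ge0.
\end{equation}
Estimators based on associated kernels have this form (see, for example, Chen, 2000; Kokonendji and Som\'e, 2018; Belzile et al., 2022). The usual multivariate choice is a product of univariate kernels (Bouezmarni and Rombouts, 2010). On $\HH$, Bandyopadhyay and Modak (2018) study two such products and two normal-gamma ($NG$) kernels. All four are free of boundary bias and have mean integrated squared error (MISE) of order $n^{-2/3}$, and an $NG$ kernel does best in their simulations. We ask how far these estimators can be improved near the boundary, and whether leaving the product form is really needed for it.

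Removing the boundary bias does not by itself make the boundary error small (Zhang, 2010), and boundary corrections are commonly judged by their MISE on a region one bandwidth wide (see, for example, Zhang et al., 1999). The closest lower bounds known to us are those of Bertin and Klutchnikoff (2011), Bertin et al.\ (2023) and Ouimet (2026). They show that the beta, Dirichlet and gamma estimators miss the minimax rate under $L^p$ loss for $p\ge4$, and each concerns one family of kernels. For local polynomial estimators, Bertin and Klutchnikoff (2026) show that scalar bandwidths can be suboptimal at a cusp. In the interior, the classical comparison of product and spherical kernels involves only a constant (Wand and Jones, 1995).

Our lower bounds cover every non-negative, non-random kernel that is a sum of $r$ products, for densities with two bounded derivatives. They are attained up to constants, and for the MISE the constants do not depend on $r$. Each further product replaces the loss factor in the boundary region by its logarithm, so no fixed number of products removes the loss. A suitably tuned $NG$ kernel does remove it.

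Section \ref{s2} gives the exact order of the risk of sums of product kernels. Section \ref{s3} constructs the $NG$ estimator, and Section \ref{s4} compares the estimators. Section \ref{s5} discusses the scope of the results. The longer proofs are in the Appendix.

\section{Sums of product kernels}\label{s2}
Fix $M>0$. Let $\cF$ be the class of densities $f$ on $\HH$ such that (i) $f$ is twice continuously differentiable on $\HH$, and (ii) $f$ and its partial derivatives of orders one and two are bounded by $M$ in absolute value. Let $\cK$ be the class of measurable, non-random kernels $K\ge0$, which may depend on $n$. Let $\cK_r$ consist of those $K\in\cK$ that can be written as
\begin{equation}\label{rank}
K(\bx,\bt)=\sum_{j=1}^rA_j(x_1,t_1)B_j(x_2,t_2).
\end{equation}
The factors are arbitrary real measurable functions. They may change sign, and $K$ need not integrate to one.

Throughout, $n\ge2$, $h=n^{-1/6}$, $2\le p<\infty$ and $h\le w\le1$. The maximal risk on a strip of width $w$ is
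\[
R_p(\hat f,w)=\sup_{f\in\cF}\int_{-1}^1\int_0^wE_f|\hat f(\bx)-f(\bx)|^p\,dx_2\,dx_1 .
\]
Thus $R_2(\hat f,1)$ is the maximal MISE on a fixed rectangle, and $R_2(\hat f,h)$ is the maximal MISE on its boundary region. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $M$ and $p$.

We begin with one product at one point $\bx$. Write $N(\cdot|\mu,v)$ for the normal density with mean $\mu$ and variance $v$, and $Ga(\cdot|\alpha,\beta)$ for the gamma density with shape $\alpha$ and rate $\beta$. Take $\sigma,\delta$ with
\begin{equation}\label{cond}
\sigma\ge h,\qquad \sigma^2\le\delta\le2,\qquad n\sigma\delta^2(x_2+\delta)\ge1,
\end{equation}
and put
\begin{equation}\label{par}
m=x_2+\delta,\qquad \alpha=2+m^2/\delta,\qquad \beta=\alpha/m .
\end{equation}
If $\boldsymbol\xi$ has density $K(\bx,\bt)=N(t_1|x_1,\sigma^2)Ga(t_2|\alpha,\beta)$, then
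\begin{equation}\label{mom}
E\xi_1=x_1,\quad Var(\xi_1)\le2\delta,\quad E\xi_2=x_2+\delta,\quad Var(\xi_2)=m^2/\alpha\le\delta .
\end{equation}
Since $E\hat f_K(\bx)=Ef(\boldsymbol\xi)$, Taylor's theorem gives
\[
|Bias\{\hat f_K(\bx)\}|\le M\delta+ME\|\boldsymbol\xi-\bx\|^2\le6M\delta .
\]
By Stirling's inequality, a gamma density with shape $a>1$ and rate $\beta$ is at most $\beta\{2\pi(a-1)\}^{-1/2}$. Using \eqref{cond} and $n\sigma\delta^{5/2}\ge n\sigma^6\ge1$, we obtain
\begin{equation}\label{sup}
\sup_{\bt}K(\bx,\bt)\le\frac{\beta}{2\pi\sigma\sqrt{\alpha-1}}\le\frac{\sqrt\alpha}{\sigma m}\le\frac{\sqrt2}{\sigma m}+\frac1{\sigma\sqrt\delta}\le3n\delta^2 .
\end{equation}
Hence $EK(\bx,\bX_1)^q\le M(3n\delta^2)^{q-1}$ for $q\ge1$. For independent, identically distributed and centred $Y_i$, the inequality of Rosenthal (1970) states that
\[
E\Big|\sum_{i=1}^nY_i\Big|^p\le C\{(nEY_1^2)^{p/2}+nE|Y_1|^p\}.
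\]
It bounds the $p$th absolute central moment of $\hat f_K(\bx)$ by $C(\delta^p+\delta^{2p-2})$. Therefore
\begin{equation}\label{point}
\sup_{f\in\cF}E_f|\hat f_K(\bx)-f(\bx)|^p\le C\delta^p .
\end{equation}

Now define, with $0^{-1/2}=\infty$,
\[
\Phi(z,\sigma)=\sigma^2+\min\{(n\sigma)^{-1/3},(n\sigma z)^{-1/2}\}.
\]
For $h\le\sigma\le1$, the choice $\delta=\Phi(x_2,\sigma)$ satisfies \eqref{cond}. Given $\sigma_1,\ldots,\sigma_r\in[h,1]$, let $Z_j$ be the set of $z\ge0$ at which $j$ is the first index minimizing $\Phi(z,\sigma_j)$. Consider the kernel
\begin{equation}\label{sum}
K(\bx,\bt)=\sum_{j=1}^rN(t_1|x_1,\sigma_j^2)\,\mathbf 1_{Z_j}(x_2)\,Ga\{t_2|\alpha_j(x_2),\beta_j(x_2)\},
\end{equation}
where $\alpha_j,\beta_j$ are given by \eqref{par} with $\delta=\Phi(x_2,\sigma_j)$. It lies in $\cK_r$ and is a probability density in $\bt$. If some $\sigma_j>0$ is outside $[h,1]$, we first move it to the nearer endpoint $\sigma_j'$, for which $\Phi(z,\sigma_j')\le h^2+2\Phi(z,\sigma_j)$.

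This proves part (a) of the next theorem. Part (b), proved in Appendix A.1, says that on each vertical line every kernel in $\cK_r$ is matched, up to a constant, by one of the form \eqref{sum}.

\begin{theorem}\label{T1}
(a) For any $\sigma_1,\ldots,\sigma_r>0$, the kernel \eqref{sum} satisfies, for all $\bx\in\HH$ and $f\in\cF$,
\[
\{E_f|\hat f_K(\bx)-f(\bx)|^p\}^{1/p}\le C\{h^2+\min_j\Phi(x_2,\sigma_j)\}.
\]
(b) There are five densities $\phi_0,\ldots,\phi_4\in\cF$, depending only on $M$, with the following property. Put
\[
\cE(\bx)=\max_k\big[E_{\phi_k}\{\hat f_K(\bx)-\phi_k(\bx)\}^2\big]^{1/2}.
\]
For every $K\in\cK_r$ and $x_1\in[-1,1]$, there are $\sigma_1,\ldots,\sigma_r\in[h,1]$ such that
\[
\cE(\bx)\ge c\min_j\Phi(x_2,\sigma_j)\qquad\text{for all }x_2\in[0,1].
\]
\end{theorem}

By Jensen's inequality, and since a maximum is at least an average,
\begin{equation}\label{avg}
R_p(\hat f_K,w)\ge\frac15\int_{-1}^1\int_0^w\cE(\bx)^p\,dx_2\,dx_1 .
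\end{equation}
So it remains to choose $r$ horizontal bandwidths that make the integral of $\min_j\Phi(z,\sigma_j)^p$ small.

First let $p=2$. Define
\[
L_0=n,\qquad L_{k+1}=\max(1,\log L_k),\qquad \log^*n=\min\{k:L_k=1\}.
\]
With $z=hu$ and $\sigma=hv$, we have $h^4\Psi\le\Phi^2\le2h^4\Psi$, where
\[
\Psi(u,v)=v^4+\min\{(hv)^{-2/3},(uv)^{-1}\}.
\]
Write $Q=\int_0^1\min_j\Psi(u,v_j)\,du$. Appendix A.2 shows that
\begin{equation}\label{Qlow}
Q\ge L_r/(9v_1)\qquad\text{whenever }1\le v_1\le\cdots\le v_r,
\end{equation}
and that for each $v_1\in[1,L_r^{1/5}]$ there are $v_2,\ldots,v_r\ge1$ with
\begin{equation}\label{Qup}
Q\le v_1^4+9L_r/v_1+22 .
\end{equation}

Let $U=w/h$. For each $x_1$, Theorem \ref{T1}(b) and \eqref{Qlow} give some $v_1\ge1$ with
\[
\int_0^w\cE(\bx)^2dx_2\ge ch^5\max(Uv_1^4,L_r/v_1)\ge ch^5\max(U,U^{1/5}L_r^{4/5}).
\]
Conversely, take $v_1=\max\{1,(L_r/U)^{1/5}\}$ in \eqref{Qup}. Since $\Psi(u,v_1)\le2v_1^4$ for $u\ge1$, Theorem \ref{T1}(a) gives an upper bound of the same order.

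Suppose next that $R_2(\hat f_K,1)\le Dh^4$. By \eqref{avg} and Markov's inequality, $\int_0^1\cE^2dx_2\le5Dh^4$ for all $x_1$ in a set of measure at least one. For these $x_1$ we have $v_1^4\le CD$, so \eqref{Qlow} gives $\int_0^h\cE^2dx_2\ge cD^{-1/4}h^5L_r$. On the other hand, the choice $v_1=1$ in \eqref{Qup} gives
\[
R_2(\hat f_K,h)\le Ch^5L_r,\qquad R_2(\hat f_K,1)\le C(h^5L_r+h^4)\le Ch^4 .
\]
We have obtained the main result.

\begin{theorem}\label{T2}
(a) Uniformly in $n\ge2$, $r\ge1$ and $w\in[h,1]$,
\[
\inf_{K\in\cK_r}R_2(\hat f_K,w)\asymp n^{-2/3}\{w+w^{1/5}(hL_r)^{4/5}\}.
\]
In particular, the least maximal MISE on the boundary region has order $n^{-5/6}L_r^{4/5}$.

(b) There is $D_0=D_0(M)$ such that, for every $D\ge D_0$,
\[
\inf\{R_2(\hat f_K,h):K\in\cK_r,\ R_2(\hat f_K,1)\le Dn^{-2/3}\}\asymp n^{-5/6}L_r,
\]
with constants depending only on $M$ and $D$.
\end{theorem}

For $p>2$, the iterated logarithm gives way to a power of $n$. Put
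\[
\theta=\frac1{2p-4},\qquad S_r=\theta+\cdots+\theta^r,\qquad \kappa_r=\frac1{2(p+1)S_r},
\]
\[
\eta_r=(nw^{1-\kappa_r})^{-2/(5+2\kappa_r)} .
\]
Theorem \ref{T1} and the calculation in Appendix A.3 yield the following.

\begin{theorem}\label{T3}
Let $p>2$ and $p\ne5/2$. Uniformly in $n\ge2$, $r\ge1$ and $w\in[h,1]$,
\[
\inf_{K\in\cK_r}\{R_p(\hat f_K,w)/w\}^{1/p}\asymp n^{-1/3}+\eta_r .
\]
For $p=5/2$ the lower bound is unchanged, and the upper bound holds with $\eta_r$ replaced by $r^{2/5}\eta_r$.
\end{theorem}

\section{Estimation with a retuned $NG$ kernel}\label{s3}
The normal-gamma density with parameter $\Theta=(\mu,\lambda,\alpha,\beta)$ is
\[
K_\Theta(\bt)=N\{t_1|\mu,(\lambda t_2)^{-1}\}\,Ga(t_2|\alpha,\beta).
\]
Its use as a kernel is due to Bandyopadhyay and Modak (2018), whose choice of $\lambda$ keeps the order of the horizontal variance free of $x_2$. We let this variance grow towards the boundary. Define
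\[
\rho(z)=\begin{cases}
n^{-2/7}&\text{if }0\le z\le n^{-2/7},\\
(nz)^{-2/5}&\text{if }n^{-2/7}\le z\le h,\\
n^{-1/3}&\text{if }z\ge h.
\end{cases}
\]
Take $\delta=\sigma^2=\rho(x_2)$, which satisfies \eqref{cond}, and define $m,\alpha,\beta$ by \eqref{par}. The estimator is
\[
\hat f_*(\bx)=\frac1n\sum_{i=1}^nK_{\Theta_*}(\bX_i),\qquad \Theta_*=\Big(x_1,\frac1{\delta m},\alpha,\beta\Big).
\]
It does not depend on $p$, $w$ or $M$.

Under $K_{\Theta_*}$ we have $Var(\xi_1)=\beta/\{\lambda(\alpha-1)\}=\delta\alpha/(\alpha-1)\le2\delta$, so \eqref{mom} holds. Also,
\[
\sqrt{t_2}\,Ga(t_2|\alpha,\beta)=E(\sqrt{\xi_2})\,Ga(t_2|\alpha+\tfrac12,\beta)\le\frac{\sqrt m\,\beta}{\sqrt{2\pi(\alpha-1)}} .
\]
Multiplying by $\{\lambda/(2\pi)\}^{1/2}$ gives \eqref{sup}. The derivation of \eqref{point} used only \eqref{mom} and \eqref{sup}, so \eqref{point} holds for $\hat f_*$. This proves the upper bounds in the next theorem. The lower bounds are in Appendices A.1 and A.4.

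\begin{theorem}\label{T4}
For $\bx\in[-1,1]\times[0,1]$ and $f\in\cF$,
\[
\{E_f|\hat f_*(\bx)-f(\bx)|^p\}^{1/p}\le C\rho(x_2),
\]
whereas every $K\in\cK$ has $\cE(\bx)\ge c\rho(x_2)$. Consequently,
\[
R_p(\hat f_*,w)\asymp\inf_{K\in\cK}R_p(\hat f_K,w)\asymp\int_0^w\rho(z)^pdz .
\]
Moreover, every estimator $\hat f$, linear or not, has $R_p(\hat f,w)\ge cwn^{-p/3}$.
\end{theorem}

Direct integration gives
\begin{equation}\label{int}
\int_0^w\rho(z)^pdz\asymp wn^{-p/3}+
\begin{cases}
0&\text{if }p<5/2,\\
n^{-1}\log n&\text{if }p=5/2,\\
n^{-2(p+1)/7}&\text{if }p>5/2.
\end{cases}
\end{equation}
Thus $\hat f_*$ has the minimax MISE order $wn^{-2/3}$ on all strips of width $w\in[h,1]$ at once. On the boundary region this order is $n^{-5/6}$.

\section{Comparison of the estimators}\label{s4}
Table \ref{t1} collects the rates. Its first row refers to the four estimators of Bandyopadhyay and Modak (2018), with a non-negative classical factor and bandwidths of the orders recommended there (see Appendix A.4). Their two product estimators lie in $\cK_1$, so no choice of non-random bandwidths takes these two beyond the second row.

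We also note that the factor $e^{-1/2}$ in their interior $NG$ variance should be absent. It is cancelled by the term $\{1+1/(4\alpha-4)\}^{2\alpha-1}\to e^{1/2}$ in their Appendix A.2. This does not affect any rate.

\begin{table}[h]\centering\small
\caption{Maximal risk on the boundary region and on the fixed rectangle}\label{t1}
\begin{tabular}{lll}
\hline
Estimator & Order of $R_2(\hat f,h)$ & $R_p(\hat f,1)^{1/p}\asymp n^{-1/3}$\\
\hline
Bandyopadhyay and Modak & at least $n^{-3/4}$ & fails for $p\ge4$\\
Best in $\cK_1$ & $n^{-5/6}(\log n)^{4/5}$ & iff $p\le5$\\
Best in $\cK_2$ & $n^{-5/6}(\log\log n)^{4/5}$ & iff $p\le p_2\approx5.886$\\
Best in $\cK_r$, $r$ fixed & $n^{-5/6}L_r^{4/5}$ & iff $p\le p_r$\\
$\hat f_*$ & $n^{-5/6}$ & iff $p\le6$\\
\hline
\end{tabular}
\end{table}

For the last column, Theorem \ref{T3} with $w=1$ gives the rate $n^{-1/3}$ exactly when $(p+1)S_r\ge1$. The left side decreases in $p$. Hence the condition is $p\le p_r$, where $p_r\in[5,6)$ solves
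\[
(6-p)(2p-4)^r=p+1 .
\]
These thresholds increase to $6$ without reaching it.

We can now count the products needed to match $\hat f_*$. Let $r$ depend on $n$. By Theorem \ref{T2}, the boundary MISE can be $O(n^{-5/6})$ if and only if $L_r$ is bounded, that is,
\[
r\ge\log^*n-O(1).
\]

For $p>2$, put $\kappa_\infty=\max(0,2p-5)/(2p+2)$, and let $\eta_\infty$ be the corresponding value of $\eta_r$. Consider the two cases (i) $w=h$ and $p\ne5/2$, and (ii) $w=1$ and $p\ge6$. In both, \eqref{int} gives $\{R_p(\hat f_*,w)/w\}^{1/p}\asymp\eta_\infty\ge n^{-1/3}$. The derivative of $\log\eta_r$ with respect to $\kappa_r$ is $(4\log n+14\log w)/(5+2\kappa_r)^2\asymp\log n$. Therefore
\[
\log(\eta_r/\eta_\infty)\asymp(\kappa_r-\kappa_\infty)\log n\asymp\exp\{-r|\log(2p-4)|\}\log n .
\]
So in both cases every fixed $r$ loses a power of $n$, and $\cK_r$ matches $\hat f_*$ up to a constant if and only if
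\[
r\ge\frac{\log\log n}{|\log(2p-4)|}-O(1).
\]
A fixed $r$ also loses a power of $n$ when $w=h$ and $p=5/2$. There $\kappa_r=1/(7r)>0$, while $\hat f_*$ is within a logarithmic factor of the rate $n^{-1/3}$.

\section{Discussion}\label{s5}
Near the boundary, a non-negative kernel with small bias must be thin in the vertical direction. To keep its variance small, it must then be wide in the horizontal direction. The best horizontal width varies continuously with $x_2$, whereas a sum of $r$ products has in effect only $r$ widths. This is the advantage of $\hat f_*$. The dependence between the two coordinates of the $NG$ law is not essential, since \eqref{point} gives the same bounds for $N\{t_1|x_1,\rho(x_2)\}Ga(t_2|\alpha,\beta)$, which is likewise not presented as a finite sum \eqref{rank}. As $\log^*n=3$ for $16\le n\le3\times10^6$, our results suggest that two or three products are enough for the MISE in practice. We have not studied the constants or the finite-sample behaviour.

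The lower bounds for $\cK_r$ and $\cK$ need a non-negative, non-random kernel. They do not cover signed boundary kernels (Jones, 1993), non-linear corrections (Jones and Foster, 1996) or bandwidths selected from the data. The exact dependence on $r$ at $p=5/2$ remains open. So does the corresponding problem on the quadrant, where two boundaries compete for the same $r$ products.

\section*{Appendix}
\subsection*{A.1}
We prove Theorem \ref{T1}(b) and the pointwise lower bound in Theorem \ref{T4}. Testing a positive operator on quadratic polynomials is the method of Korovkin (1960). Let $q_0,\ldots,q_4$ be $1$, $t_1^2$, $(t_1-1)^2$, $t_2$, $t_2^2$, and let $\phi_k$ be the density on $\HH$ proportional to
\[
q_k(\bt/s)\exp\{-\|\bt\|^2/(2s^2)\}.
\]
Fix $s$ so large that these densities and their derivatives up to order two are bounded by $M/2$. Note that $\phi_0$ is a product and is bounded below on bounded sets.

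Let $K\in\cK$. Call $\bx\in[-1,1]\times[0,1]$ regular if $\cE(\bx)\le\cE_0$, where $\cE_0\le1$ is a small constant chosen below.

\medskip\noindent\emph{Moments at a regular point.}
The bias at each $\phi_k$ is at most $\cE=\cE(\bx)$ in absolute value, and it is linear in the density. Hence
\[
\Big|\int K(\bx,\bt)q(\bt)\phi_0(\bt)\,d\bt-q(\bx)\phi_0(\bx)\Big|\le C\cE
\]
for $q(\bt)=1$, $t_2-x_2$, $(t_1-x_1)^2$ and $(t_2-x_2)^2$. For small $\cE_0$, the case $q=1$ shows that $\int K\phi_0$ lies between two positive constants. Let $\boldsymbol\xi$ have the law $P_\bx$ with density proportional to $K(\bx,\cdot)\phi_0$. The variance at $\phi_0$ is at most $\cE^2$, so $\int K^2\phi_0\le C(n\cE^2+1)$. With the Cauchy--Schwarz inequality, we get
\[
E(\xi_i-x_i)^2\le C_1\cE,\qquad E\xi_2\le x_2+C_1\cE,\qquad P_\bx(G)^2\le C_1(n\cE^2+1)|G|,
\]
for $i=1,2$ and every Borel set $G$ of area $|G|$.

By Chebyshev's inequality, the square with centre $\bx$ and side $4(C_1\cE)^{1/2}$ has probability at least $1/2$. Thus $1/4\le16C_1^2(n\cE^3+\cE)$. If $\cE_0\le(128C_1^2)^{-1}$, it follows that $n\cE^2\ge n\cE^3\ge(128C_1^2)^{-1}$. Hence, for a large constant $C_2$, the number $\delta=C_2\cE(\bx)$ satisfies
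\begin{equation}\label{A}
\delta\ge h^2,\quad E(\xi_1-x_1)^2\le\delta,\quad E\xi_2\le x_2+\delta,\quad P_\bx(G)^2\le n\delta^2|G| .
\end{equation}
We decrease $\cE_0$ so that also $\delta\le1$.

\medskip\noindent\emph{An interval of horizontal scales.}
Put
\[
l=\{1458\,n\delta^2(x_2+\delta)\}^{-1},\qquad I(\bx)=[\,l,\,3\sqrt\delta\,].
\]
By \eqref{A}, each of the events
\[
\{|\xi_1-x_1|>3\sqrt\delta\},\quad\{\xi_2>9(x_2+\delta)\},\quad\{|\xi_1-x_1|\le l,\ \xi_2\le9(x_2+\delta)\}
\]
has probability at most $1/9$. Therefore
\begin{equation}\label{mass}
P_\bx\{|\xi_1-x_1|\in I(\bx)\}\ge2/3 ,
\end{equation}
and in particular $I(\bx)$ is not empty. If $3\sigma\in I(\bx)$, then $\sigma^2\le\delta$ and $4374\,n\sigma\delta^2(x_2+\delta)\ge1$. One of $n\sigma\delta^2x_2$ and $n\sigma\delta^3$ is then at least $1/8748$. So
\begin{equation}\label{imp}
3\sigma\in I(\bx)\quad\Longrightarrow\quad\cE(\bx)\ge c\,\Phi(x_2,\sigma).
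\end{equation}

For every $\sigma>0$, we have $\sigma^2+(n\sigma)^{-1/3}\ge n^{-2/7}$ and $\sigma^2+(n\sigma z)^{-1/2}\ge(nz)^{-2/5}$. Hence $\Phi(z,\sigma)\ge\rho(z)$ when $\sigma\ge h$. Taking $\sigma=\sqrt\delta$ in \eqref{imp} gives $\cE(\bx)\ge c\rho(x_2)$ at regular points. At the other points this is immediate, as $\rho\le1$. This is the bound required in Theorem \ref{T4}.

\medskip\noindent\emph{At most $r$ disjoint intervals.}
Now let $K\in\cK_r$ and fix $x_1$. Suppose that $\bx^{(0)},\ldots,\bx^{(r)}$ are regular points with first coordinate $x_1$ whose intervals are pairwise disjoint. Then the sets $G_k=\{t_1:|t_1-x_1|\in I(\bx^{(k)})\}$ are pairwise disjoint.

Let $V$ be the space of integrable functions in the span of the $r$ functions $t_1\mapsto A_j(x_1,t_1)\exp\{-t_1^2/(2s^2)\}$. As $\dim V\le r$, there are $a_0,\ldots,a_r$, not all zero, with $\sum_ka_k\int_{G_k}g=0$ for all $g\in V$. By \eqref{rank} and Fubini's theorem, the function $t_1\mapsto K(\bx^{(i)},\bt)\phi_0(\bt)$ lies in $V$ for almost every $t_2$. Integrating over $t_2$, we get
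\[
\sum_{k=0}^ra_kP_{\bx^{(i)}}(\xi_1\in G_k)=0,\qquad i=0,\ldots,r .
\]
Choose $i$ with $|a_i|$ largest. By \eqref{mass}, the term $k=i$ has absolute value at least $2|a_i|/3$, and the other terms contribute at most $|a_i|/3$ in total. This is a contradiction.

\medskip\noindent\emph{Choice of the bandwidths.}
A family of compact intervals in $[0,3]$ with no $r+1$ disjoint members can be pierced by $r$ points. This is Gallai's classical observation, and we recall the proof. Let $b$ be the infimum of the right endpoints. Every interval not containing $b$ lies strictly to its right. Among those intervals there are no $r$ disjoint ones, since an interval ending sufficiently close to $b$ could be added to them. Now use induction on $r$.

For the intervals $I(\bx)$, all right endpoints lie in $[3h,3]$. So the piercing points can be written as $3\sigma_j$ with $\sigma_j\in[h,1]$. If fewer than $r$ are needed, set the remaining $\sigma_j$ equal to $h$. At regular points, Theorem \ref{T1}(b) now follows from \eqref{imp}. At the other points it follows from $\cE>\cE_0$ and $\Phi(x_2,\sigma_j)\le2$.

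\subsection*{A.2}
We first prove \eqref{Qlow}. Note that $Q\ge1$. For $u\ge n^{-1/9}=h^{2/3}$ and $v\ge1$, we have $\Psi(u,v)=v^4+1/(uv)$. This is an affine function of $1/u$ with slope $1/v$, and the slope of a minimum of affine functions is non-increasing. Hence there are
\[
1=T_0\le T_1\le\cdots\le T_r=n^{1/9}
\]
such that $v_j$ attains the minimum for $1/T_j<u<1/T_{j-1}$. Integrating over this interval gives
\begin{equation}\label{piece}
Q\ge v_j^4\Big(\frac1{T_{j-1}}-\frac1{T_j}\Big)+\frac1{v_j}\log\frac{T_j}{T_{j-1}} .
\end{equation}
If $T_j\ge2T_{j-1}$, the first term gives $v_j\le(2QT_{j-1})^{1/4}$, and the second then gives $\log(T_j/T_{j-1})\le2Q^{5/4}T_{j-1}$. The last inequality is trivial if $T_j<2T_{j-1}$. In either case,
\[
\log T_j\le3Q^{5/4}T_{j-1}.
\]
Put $Y_j=27Q^{5/4}T_j$. Since $\log(27y)\le24y$ for $y\ge1$, we have $\log Y_j\le Y_{j-1}$. Also $\log n=9\log T_r\le Y_{r-1}$. By induction, $L_k\le Y_{r-k}$ for $1\le k\le r$.

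Finally, \eqref{piece} with $j=1$ gives $\log T_1\le v_1Q$. For $r=1$ this yields $L_1\le9v_1Q$. For $r\ge2$, the bound $L_{r-1}\le Y_1$ yields
\[
L_r\le\log Y_1\le\log(27Q^{5/4})+v_1Q\le5v_1Q .
\]
This proves \eqref{Qlow}.

For \eqref{Qup}, we may assume $r\le\log^*n$, since $L_r=1$ from that index on and bandwidths may be repeated. Then $L_k=\log L_{k-1}>1$ for $1\le k\le r-1$, and $\log L_{r-1}\le L_r$. Take
\[
T_0=1,\qquad T_j=L_{r-j}^9\quad(1\le j\le r),\qquad v_j=L_{r-j+1}^2\quad(2\le j\le r).
\]
Using $v_j$ on $[1/T_j,1/T_{j-1}]$ contributes at most $v_j^4/T_{j-1}+v_j^{-1}\log T_j$ to $Q$. For $j=1$ this is at most $v_1^4+9L_r/v_1$. For $j\ge2$ it equals $10/L_{r-j+1}$. Since $L_{k-1}=\exp(L_k)\ge2L_k$ for $1\le k\le r-1$, the terms with $j\ge2$ sum to at most $20$. On the remaining interval $[0,n^{-9}]$ we have $\Psi(u,v_1)\le v_1^4+h^{-2/3}\le2n$, which contributes at most $2$. This proves \eqref{Qup}.

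\subsection*{A.3}
We prove Theorem \ref{T3}. Note that $\eta_r$ is the unique positive solution of
\begin{equation}\label{eta}
nw\eta^{5/2}=(w/\eta)^{\kappa_r},
\end{equation}
and that $\eta_r\le w$ because $nw^{7/2}\ge1$. The grids below are of the same kind as the minimax batch grid of Perchet et al.\ (2016), where a $\log\log$ threshold also appears.

\medskip\noindent\emph{Lower bound.}
Given $\sigma_1,\ldots,\sigma_r\in[h,1]$, put $F(z)=\min_j\Phi(z,\sigma_j)$ and define $\eta$ by $w\eta^p=\int_0^wF^p$. Clearly $\eta\ge n^{-1/3}$. By Theorem \ref{T1}(b) and \eqref{avg}, it is enough to show that $\eta\ge\eta_r$. We may assume $\eta<w$. Put
\[
a=nw\eta^{5/2},\qquad \tau_j=\sigma_j^2/\eta,\qquad y_*=(w/\eta)^{1/(p+1)} .
\]
Let $1\le y\le y_*$ and $z=wy^{-p}$, so that $z\ge\eta y$. As $F$ is non-increasing, $zF(z)^p\le w\eta^p$, that is, $F(z)\le\eta y$. Hence some $j$ satisfies $\sigma_j^2\le\eta y$ and
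\[
n\sigma_j(\eta y)^2z=n\sigma_j(\eta y)^2\max(z,\eta y)\ge1 .
\]
These two inequalities say that $\tau_j\le y\le(a^2\tau_j)^\theta$. So the $r$ closed intervals $[\tau_j,(a^2\tau_j)^\theta]$ cover $[1,y_*]$. Since they cover the point $1$, we have $a\ge1$.

Order a minimal subcover from left to right. Its first interval starts no later than $1$, and each later one starts no later than its predecessor ends. By induction, using $S_k=\theta(1+S_{k-1})$ and $S_0=0$, the $k$th interval ends no later than $a^{2S_k}$. Thus $y_*\le a^{2S_r}$. This means $a\ge(w/\eta)^{\kappa_r}$, so $\eta\ge\eta_r$ by \eqref{eta}.

\medskip\noindent\emph{Upper bound.}
Now put
\[
\omega_j=\frac{\theta^{r-j+1}}{S_r},\qquad \Lambda=-\sum_{j=1}^r\omega_j\log\omega_j,\qquad \eta=\eta_r\exp(\Lambda/p),\qquad a=nw\eta^{5/2}.
\]
The weights $\omega_j$ sum to one. Starting from $y_0=1$ and $z_0=w$, define
\[
y_j=(\omega_j^{5/p}a^2y_{j-1})^\theta,\qquad z_j=wy_j^{-p},\qquad \sigma_j^2=\eta\,\omega_j^{1/p}y_{j-1}.
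\]
Substitution gives $(n\sigma_jz_j)^{-1/2}=\eta\,\omega_j^{1/p}y_j$. Hence
\begin{equation}\label{two}
\int_0^{z_{j-1}}\sigma_j^{2p}\,dz=w\eta^p\omega_j,\qquad
\int_{z_j}^\infty(n\sigma_jz)^{-p/2}dz=\frac2{p-2}\,w\eta^p\omega_j .
\end{equation}
Solving the recursion and using \eqref{eta},
\[
\log y_r=2S_r\Big(\log a-\frac{5\Lambda}{2p}\Big)=\frac{\log(w/\eta_r)}{p+1}.
\]
So $z_r=\eta_ry_r\le\eta y_r$. It follows that $(n\sigma_r)^{-1}\le z_r(\eta y_r)^2\le(\eta y_r)^3$, and therefore
\begin{equation}\label{last}
\int_0^{z_r}(n\sigma_r)^{-p/3}dz\le z_r(\eta y_r)^p=w\eta^p .
\end{equation}

Every $z\in(0,w]$ either lies in $[z_j,z_{j-1}]$ for some $j$, or satisfies $z\le\min(z_{r-1},z_r)$. We use $\sigma_j$ in the first case and $\sigma_r$ in the second. Then \eqref{two} and \eqref{last} give
\[
\int_0^w\min_j\Phi(z,\sigma_j)^pdz\le2^{p-1}\Big(2+\frac2{p-2}\Big)w\eta^p .
\]
If $p\ne5/2$, then $\vartheta=\min(\theta,1/\theta)<1$, and the $k$th largest weight is at most $\vartheta^{k-1}$. So $\Lambda\le\sum_j\sqrt{\omega_j}\le(1-\sqrt\vartheta)^{-1}$ for all $r$. If $p=5/2$, then $\Lambda=\log r$ and $\eta=r^{2/5}\eta_r$. Theorem \ref{T1}(a) completes the proof.

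\subsection*{A.4}
The bound for arbitrary estimators is the standard argument of Assouad (see, for example, Tsybakov, 2009). Let $\psi\ne0$ be smooth, with integral zero and support in $(0,1)^2$. The strip contains $J\ge cw/h^2$ disjoint open squares of side $h$, with lower left corners $\mathbf y_k$. For $\boldsymbol\omega\in\{0,1\}^J$, put
\[
f_{\boldsymbol\omega}(\bx)=\phi_0(\bx)+ah^2\sum_k\omega_k\psi\{(\bx-\mathbf y_k)/h\}.
\]
For small $a=a(M)$, these densities lie in $\cF$ and are bounded below on the strip.

Suppose that two of them differ only on one square. Their chi-square divergence is at most $Ca^2h^6=Ca^2/n$. So, for small $a$, the total variation distance between the two laws of the sample is at most $1/2$. Their squared $L^2$ distance is a constant multiple of $h^6$. Hence the two expected integrated squared errors of any estimator on that square sum to at least $ch^6$. Averaging over $\boldsymbol\omega$ and summing over the squares gives $R_2(\hat f,w)\ge cwh^4$. Jensen's inequality then gives $R_p(\hat f,w)\ge cwh^{2p}$.

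It remains to verify the first row of Table \ref{t1}. Here the constants may also depend on the classical kernel and on the constants in the bandwidths. The recommended classical bandwidth has order $h$, and the gamma scales and both $NG$ bandwidths have order $h^2$. For $|x_1|\le1$ and $Ch^2\le x_2\le1$, each of the four kernels is then the density of a vector $\boldsymbol\xi$ with
\[
E(\xi_1-x_1)^2\le Ch^2,\qquad E(\xi_2-x_2)^2\le Ch^2x_2 .
\]
Half of its mass therefore lies in a rectangle around $\bx$ of area at most $Ch^2x_2^{1/2}$. The Cauchy--Schwarz inequality gives $\int K^2\phi_0\ge ch^{-2}x_2^{-1/2}$, while $\int K\phi_0\le M$. So for large $n$ the variance at $\phi_0$ is at least $cn^{-2/3}x_2^{-1/2}$. Integration over $h/2\le x_2\le h$ gives $R_2(\hat f,h)\ge cn^{-3/4}$. Also $n^{p/3}R_p(\hat f,1)\ge c\int_{Ch^2}^1z^{-p/4}dz$, which tends to infinity for $p\ge4$.

\section*{References}
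\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bandyopadhyay, U. and Modak, S. (2018). Bivariate density estimation using normal-gamma kernel with application to astronomy. arXiv:1801.08300.

Belzile, L. R., Desgagn\'e, A., Genest, C. and Ouimet, F. (2022). Normal approximations for the multivariate inverse Gaussian distribution and asymmetric kernel smoothing on $d$-dimensional half-spaces. arXiv:2209.04757.

Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. \emph{J. Multivariate Anal.} 195, 105158.

Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. \emph{J. Statist. Plann. Inference} 141, 2287--2297.

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Bouezmarni, T. and Rombouts, J. V. K. (2010). Nonparametric density estimation for multivariate bounded data. \emph{J. Statist. Plann. Inference} 140, 139--152.

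Chen, S. X. (2000). Probability density function estimation using gamma kernels. \emph{Ann. Inst. Statist. Math.} 52, 471--480.

Jones, M. C. (1993). Simple boundary correction for kernel density estimation. \emph{Statist. Comput.} 3, 135--146.

Jones, M. C. and Foster, P. J. (1996). A simple nonnegative boundary correction method for kernel density estimation. \emph{Statist. Sinica} 6, 1005--1013.

Kokonendji, C. C. and Som\'e, S. M. (2018). On multivariate associated kernels to estimate general density functions. \emph{J. Korean Statist. Soc.} 47, 112--126.

Korovkin, P. P. (1960). \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, Delhi.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. \emph{Ann. Statist.} 44, 660--681.

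Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.} 8, 273--303.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

Wand, M. P. and Jones, M. C. (1995). \emph{Kernel Smoothing}. Chapman and Hall, London.

Zhang, S. (2010). A note on the performance of the gamma kernel estimators at the boundary. \emph{Statist. Probab. Lett.} 80, 548--557.

Zhang, S., Karunamuni, R. J. and Jones, M. C. (1999). An improved estimator of the density function at the boundary. \emph{J. Amer. Statist. Assoc.} 94, 1231--1241.

\end{document}
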